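# Limits of sparsity in robust regression via error tolerance

Claude

*Autonomous unpublished manuscript*

## Abstract

The SLISE method of Björklund et al. (2022) looks for a linear model that fits as many data items as possible within a tolerance $\varepsilon$, and relies on an L1 penalty of strength $\lambda$ to keep the model sparse. We determine, up to logarithmic factors, how sparse the optimal model is. We assume $n$ items with $d\le n^{O(1)}$ independent standard Gaussian predictors, a fixed sparse signal, and Gaussian noise whose scale may be random but is bounded below. If $b=\lambda/(n\varepsilon^2)$ is below a small constant, then every global minimiser of the SLISE loss has about $\min\{n,d,b^{-2}\}$ non-zero coefficients, however few variables are relevant. As a consequence, for any $\lambda>0$, a minimiser with $k\lesssim\min\{n^{1/3},d/\log^2n\}$ non-zero coefficients has an estimation error of at least about $k^{-1/2}$, and this bound is attained. We also locate the point where graduated optimisation loses sparsity. For sigmoid steepness $\beta\ge1/\varepsilon^2$, the global minimisers of the smoothed loss select exactly the relevant variables until $\beta\varepsilon^2$ is about $nb^2$. Their size then jumps to that of the unsmoothed problem.

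**Keywords** Robust Regression · Maximum Consensus · Sparsity · Graduated Optimisation · Lower Bounds

## 1 Introduction

A regression model is easier to trust if it ignores outliers, and easier to read if it uses few variables. The usual way to obtain both properties is to add a LASSO penalty to a robust loss. For smooth losses this works well: a penalty that is too weak to cause much bias is still strong enough to remove the irrelevant variables.

SLISE (Björklund et al. 2022) applies this recipe to a loss that counts the items inside a corridor of half-width $\varepsilon$ around the model. The loss is minimised by graduated optimisation, in which the edge of the corridor is replaced by a sigmoid of increasing steepness $\beta$. Björklund et al. (2022, Sect. 8) leave open how the sparsity depends on the regularisation strength $\lambda$, in particular along this optimisation.

In this paper we answer the question for Gaussian predictors, and find that *the optimal model cannot be both very sparse and very accurate*. The reason is that many items lie just outside the corridor. The nearest $\mu$ of them are at a distance of about $\mu/n$, and the irrelevant variables can pull them all inside at an L1 cost of about $\mu^{3/2}/n$. With $b=\lambda/(n\varepsilon^2)$, this trade is profitable until $\mu\approx b^{-2}$.

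As an illustration, suppose that only one of $d=n$ variables is relevant and that $b=n^{-1/4}$. While $1\le\beta\varepsilon^2\le\sqrt n/\log^6n$, the optimal model uses that variable alone. Once $\beta\varepsilon^2$ exceeds a constant times $\sqrt n$, it uses $\sqrt n$ variables, up to logarithmic factors. The same holds for the unsmoothed loss.

### 1.1 Related work

Maximising the number of items within a tolerance is known as maximum consensus in computer vision, where its computational complexity has been studied (Chin et al. 2018). In statistics it is known as mode regression (Lee 1989), and belongs to the cube-root estimators of Kim and Pollard (1990).

For the squared loss, LASSO recovers the support with a penalty of order $\sqrt{\log d/n}$ per item (Wainwright 2009), and for predictors in general position it never selects more than $n$ variables (Tibshirani 2013). Loh (2017) analyses penalised regression with a fixed smooth robust loss. Belloni and Chernozhukov (2011) bound the model size in quantile regression, where the loss has a kink but no jump. The bias caused by convex penalties is studied by Bellec (2018).

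Two papers are closest to ours. Feng et al. (2019) combine an L1 penalty with a classification loss smoothed at bandwidth $h$, and prove estimation bounds for a penalty of order $\sqrt{\log d/(nh)}$. With $h=1/(\beta\varepsilon^2)$, this is our transition curve up to logarithmic factors. The scale that suffices for a smoothed loss is thus known from their setting, and our main concern is what happens on the other side of it. Cattaneo et al. (2025) show that the limit laws of several cube-root estimators put no mass on coordinate hyperplanes, unlike the limit laws of LASSO (Knight and Fu 2000). This suggests that exact zeros are hard to obtain in a fixed dimension, but it does not count the selected variables. We are not aware of published matching bounds on the model size for a discontinuous loss.

Our proofs use two ideas from compressed sensing. These are the L1 quotient property of Gaussian matrices (Wojtaszczyk 2010) and the splitting of a vector into blocks of decreasing magnitude (Candès et al. 2006).

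### 1.2 Contributions

All results are for the data model of Sect. 2.1 and large $n$. They hold on a single event of probability $1-O(1/n)$, so $\lambda$ and $\beta$ may be chosen after seeing the data.

For $b$ below a small constant, we prove that every global minimiser of the SLISE loss has $\min\{n,d,b^{-2}\}$ non-zero coefficients, up to powers of $\log n$ (Theorems 1 and 2). We deduce that the best error achievable with $k$ non-zero coefficients is $k^{-1/2}$, up to such powers, for $k\lesssim\min\{n^{1/3},d/\log^2n\}$ (Theorem 3). The upper bound here also requires $k\gtrsim\log^9n$.

For the smoothed loss with $\beta\varepsilon^2\ge1$, we show that the global minimisers change from exact variable selection to the above size within a polylogarithmic window around $\beta\varepsilon^2=nb^2$ (Theorem 4 and Corollary 1). Finally, the lower bounds persist if the residuals are given more weight in the loss, as long as a jump of fixed size remains (Observation 1).

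### 1.3 Organisation

Sect. 2 defines the losses and the data model, and Sect. 3 collects the probabilistic estimates. We bound the model size from both sides in Sect. 4 and derive the consequences for the parameters of SLISE in Sect. 5. Sect. 6 concludes.

## 2 Problem definition

The data matrix $X\in\mathbb R^{n\times d}$ has rows $x_i^\top$ and columns $X_j$. A model $\alpha\in\mathbb R^d$ has residuals $r_i=r_i(\alpha)=y_i-\alpha^\top x_i$. We write $\|\cdot\|$ for the Euclidean norm and $\|\alpha\|_0$ for the number of non-zero entries. A vector is *$q$-sparse* if it has at most $q$ non-zero entries, where $q$ is always a positive integer.

**Problem 1** (Björklund et al. 2022) Given $\varepsilon,\lambda>0$, minimise

$$\sum_{i=1}^n \mathbf 1\{|r_i|\le\varepsilon\}\,(r_i^2/n-\varepsilon^2)+\lambda\|\alpha\|_1. \tag{1}$$

Graduated optimisation works with the smoothed loss

$$\sum_{i=1}^n\sigma\big(\beta(\varepsilon^2-r_i^2)\big)\,\phi(r_i^2/n-\varepsilon^2)+\lambda\|\alpha\|_1, \tag{2}$$

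where $\sigma(u)=1/(1+e^{-u})$. The rectifier $\phi(u)$ equals $u$ for $u\le-\omega$, equals $-(u^2/\omega+\omega)/2$ for $-\omega<u<0$, and equals $-\omega/2$ for $u\ge0$. We allow any fixed $0<\omega\le\varepsilon^2/2$.

We use the normalised parameters

$$b=\lambda/(n\varepsilon^2),\qquad \kappa=\beta\varepsilon^2\in[1,\infty],$$

where $\kappa=\infty$ stands for Problem 1. A *solution* is any global minimiser of Eq. (2), or of Eq. (1) if $\kappa=\infty$.

### 2.1 Data model

The items are independent copies of

$$x\sim\mathcal N(0,I_d),\qquad y=x^\top\alpha^*+\tau Z,$$

where $x$, $Z\sim\mathcal N(0,1)$ and the scale $\tau\ge1$ are independent. The law of $\tau$ is fixed but arbitrary. Hence the model includes clean Gaussian noise, as well as heavy tails and vertical outliers. The first $s\ge1$ entries of $\alpha^*$ are fixed non-zero numbers. The other entries are zero, and we call those variables *irrelevant*. We assume $s\le d\le n^A$ for a fixed $A$.

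Throughout, $L=\log n$ and $n$ is sufficiently large. The letters $c$ and $C$ denote small and large positive constants that may change between occurrences. They depend only on $\varepsilon$, $A$, the law of $\tau$, and $\alpha_1^*,\dots,\alpha_s^*$.

### 2.2 Weight functions

Dividing either loss by $-\varepsilon^2$ shows that the solutions are the maximisers of the score

$$F(\alpha)=W(\alpha)-nb\|\alpha\|_1,\qquad W(\alpha)=\sum_{i=1}^n w(r_i(\alpha)).$$

The weight $w$ is

$$w_\infty(r)=\mathbf 1\{|r|\le\varepsilon\}\Big(1-\frac{r^2}{n\varepsilon^2}\Big)\qquad\text{or}\qquad w_\kappa(r)=\sigma\big(\kappa(1-r^2/\varepsilon^2)\big)\,g(r),$$

where $g(r)=-\phi(r^2/n-\varepsilon^2)/\varepsilon^2$.

Call $w:\mathbb R\to[0,1]$ *admissible* if it is even, upper semicontinuous, non-increasing on $[0,\infty)$, and satisfies $w(\varepsilon/2)-w(2\varepsilon)\ge1/4$. Every $w_\kappa$ with $\kappa\in[1,\infty]$ is admissible. For an admissible weight, $F$ attains its maximum, and

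$$w(r)=\int_0^1\mathbf 1\{r\in U_t\}\,dt, \tag{3}$$

where each $U_t=\{w>t\}$ is a symmetric interval.

The expectation of $W(\alpha)$ is $M(\alpha)=n\,m(\|\alpha-\alpha^*\|^2)$, where $m(u)=\mathbb E\,w(\sqrt{\tau^2+u}\,Z)$. Suppose that $U_t$ has finite radius $a$. Given $\tau$, the derivative in $u$ of $\mathbb P(\sqrt{\tau^2+u}\,Z\in U_t)$ is $-z e^{-z^2/2}/(\sqrt{2\pi}(\tau^2+u))$, where $z=a/\sqrt{\tau^2+u}$. The radius lies in $[\varepsilon/2,2\varepsilon]$ for a set of $t$ of measure at least $1/4$. Therefore

$$0\le-m'(u)\le C\quad(u\ge0),\qquad -m'(u)\ge c\quad(0\le u\le1). \tag{4}$$

For finite $\kappa$, let $\psi_\kappa=-w_\kappa'$ and $\Psi(\alpha)=(\psi_\kappa(r_i(\alpha)))_{i\le n}$, so that $\nabla W=X^\top\Psi$. With $a=1-r^2/\varepsilon^2$,

$$\psi_\kappa(r)=(2\kappa r/\varepsilon^2)\,\sigma'(\kappa a)\,g(r)-\sigma(\kappa a)\,g'(r).$$

Both terms have the sign of $r$. The second has absolute value at most $C/n$, since $|g'(r)|\le2|r|/(n\varepsilon^2)$. Using $|\sigma'(u)|,|\sigma''(u)|\le e^{-|u|}$, we obtain

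$$|\psi_\kappa|\le C\kappa,\qquad \int|\psi_\kappa|\le2,\qquad |\psi_\kappa(r)|\ge c\kappa\ \text{ if }\ \varepsilon\le|r|\le\varepsilon(1+1/\kappa), \tag{5}$$

$$|\psi_\kappa(r)|\le C/n\quad\text{if}\quad\big||r|-\varepsilon\big|>h_0:=2\varepsilon L/\min\{\kappa,n\}, \tag{6}$$

$$|\psi_\kappa(r)-\psi_{\kappa'}(r')|\le Cn^2\big(|r-r'|+|\kappa-\kappa'|+e^{-n/4}\big)\quad\text{if}\quad\kappa,\kappa'\in[1,n]. \tag{7}$$

For Eq. (6), note that $h_0\ge\varepsilon\log(n\kappa)/\kappa$, and so $\kappa|a|\ge(1+|r|/\varepsilon)\log(n\kappa)$. For Eq. (7), differentiate in the range $r^2\le n\varepsilon^2/2$, where $g$ is quadratic. Outside this range $|\psi_\kappa|\le C\kappa e^{-n/4}$.

## 3 Uniform estimates

In this section we fix one event of high probability. All later arguments are deterministic on that event.

### 3.1 Counting items and variables

We use the relative deviation inequalities of Vapnik and Chervonenkis (see Boucheron et al. 2005, Theorem 5.1) in the following form. Suppose that a class of sets picks out at most $e^D$ subsets from any $2N$ points. Then, with probability at least $1-8e^{-D}$, the number $\#B$ of $N$ i.i.d. points that fall in $B$ satisfies

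$$|\#B-N\mathbb P(B)|\le C\big(\sqrt{N\mathbb P(B)D}+D\big) \tag{8}$$

for every $B$ in the class. In particular, $N\mathbb P(B)/2-CD\le\#B\le2N\mathbb P(B)+CD$.

**Lemma 1** *With probability at least $1-C/n$, the following hold for all $q$ and all $q$-sparse $\alpha,\alpha'\in\mathbb R^d$ and $\nu\in\mathbb R^n$.*

*(a) Any interval of length $h$ contains at most $C(nh+qL)$ of the numbers $|r_i(\alpha)|$. If $\|\alpha-\alpha^*\|\le1$ and the interval lies in $[0,2\varepsilon]$, it contains at least $cnh-CqL$ of them.*

*(b) For every admissible weight,*

$$|(W-M)(\alpha)-(W-M)(\alpha')|\le C\Big(\sqrt{nqL\min\{1,\|\alpha-\alpha'\|\}}+qL\Big).$$

*(c) For $t>0$ let $p(t)=\mathbb P(\|\nu\||Z|\ge t)$. The number of $j$ with $|X_j^\top\nu|\ge t$ lies between $dp(t)/2-CqL$ and $2dp(t)+CqL$.*

**Proof** Consider the Boolean combinations of four half-spaces, each involving only $y$ and at most $q$ coordinates of $x$. By Sauer's lemma they pick out at most $C(d^q(2n+1)^{q+2})^4\le e^{CqL}$ subsets from $2n$ items. Apply Eq. (8) with $D=CqL$ and sum the failure probabilities over $q$.

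The density of a residual is bounded above. If $\|\alpha-\alpha^*\|\le1$, it is also bounded below on $[-2\varepsilon,2\varepsilon]$. This proves (a).

For (b), condition on $x$ and use the bounded density of the noise. The set $\{r(\alpha)\in U_t,\ r(\alpha')\notin U_t\}$ then has probability at most $\min\{1,C\,\mathbb E|x^\top(\alpha-\alpha')|\}$. The same holds with $\alpha$ and $\alpha'$ exchanged. Apply Eq. (8) to both sets and integrate using Eq. (3).

For (c), apply Eq. (8) to the $d$ i.i.d. columns. The sets $\{z\in\mathbb R^n:|z^\top\nu|\ge t\}$ with $q$-sparse $\nu$ pick out at most $n^q(2d+1)^{2q+2}\le e^{CqL}$ subsets from $2d$ points. □

### 3.2 The data matrix

Part (c) of the next lemma is an approximate form of the L1 quotient property. It lets us move the residuals almost as we please, at an L1 cost proportional to the Euclidean length of the move.

**Lemma 2** *With probability at least $1-C/n$, the following hold.*

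*(a) For all $q$, every submatrix of $X$ with at most $q$ rows and at most $q$ columns has operator norm at most $C\sqrt{qL}$. In particular, $|x_{ij}|\le C\sqrt L$.*

*(b) No $\nu\in\mathbb R^n$ satisfies $|X_j^\top\nu|=1$ for more than $n$ indices $j$.*

*(c) If $d\ge L^2$, then for every $u\in\mathbb R^n$ there is a $\delta\in\mathbb R^d$ with*

$$\|\delta\|_1\le4\|u\|,\qquad\|X\delta-u\|_\infty\le36\sqrt{L/d}\,\|u\|.$$

**Proof** A fixed submatrix in (a) has norm above $2\sqrt q+t$ with probability at most $e^{-t^2/2}$, and it suffices to consider $(nd)^q$ submatrices. Part (b) holds almost surely, because $n$ signed columns determine $\nu$ and any further column is independent of them.

For (c), apply Theorem 1 of Raskutti et al. (2010) to the standard Gaussian matrix $X^\top$. It states that, with probability at least $1-Ce^{-cd}$,

$$\|X^\top\nu\|/\sqrt d\ge\tfrac14\|\nu\|-9\sqrt{L/d}\,\|\nu\|_1\qquad\text{for all }\nu\in\mathbb R^n.$$

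Hence every unit vector $u$ satisfies $u^\top\nu\le4\|X^\top\nu\|_\infty+36\sqrt{L/d}\,\|\nu\|_1$ for all $\nu$. The right-hand side is the support function of the compact convex set

$$\{X\delta+e:\ \|\delta\|_1\le4,\ \|e\|_\infty\le36\sqrt{L/d}\}.$$

This set therefore contains $u$, and (c) follows by scaling. □

### 3.3 Gradients

**Lemma 3** *With probability at least $1-C/n$, the following hold for all $\kappa\in[1,n]$, all $q\le n$, and all $q$-sparse $\alpha$ with $\|\alpha\|\le n$.*

*(a) Every $q$-sparse $v\in\{0,\pm1\}^d$ satisfies*

$$|v^\top\nabla(W-M)(\alpha)|\le C\|v\|\big(\sqrt{n\kappa qL}+\kappa qL\big).$$

*(b) If $qL\le cd$, then $\|\nabla W(\alpha)\|_\infty\ge\|\Psi(\alpha)\|/2-1$.*

**Proof** First fix $\kappa$, $\alpha$ and $v\ne0$. Conditioning on $x$ and using Eq. (5) gives

$$\mathbb E\big|\psi_\kappa(r)\,x^\top v/\|v\|\big|^p\le(C\kappa)^{p-1}p!\qquad(p=2,3,\dots).$$

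By Bernstein's inequality, $|v^\top\nabla(W-M)(\alpha)|\le C\|v\|(\sqrt{n\kappa t}+\kappa t)$ except with probability $2e^{-t}$.

In (b), at least $d/2$ variables lie outside the supports of both $\alpha$ and $\alpha^*$. Their columns are independent of $\Psi(\alpha)$. Given $\Psi(\alpha)$, the corresponding entries of $\nabla W(\alpha)$ are thus i.i.d. $\mathcal N(0,\|\Psi(\alpha)\|^2)$. The probability that they are all smaller than $\|\Psi(\alpha)\|/2$ in absolute value is at most $2^{-d/2}$.

Now restrict $\kappa$ and the entries of $\alpha$ to the grid $n^{-10}\mathbb Z$. For each $q$ there are at most $e^{CqL}$ triples $(\kappa,\alpha,v)$. A union bound, with $t$ a large multiple of $qL$, proves both estimates on the grid.

Finally, round arbitrary $\kappa$ and $\alpha$ towards zero onto the grid. By Lemma 2(a) and Eq. (7), each entry of $\Psi$ changes by at most $Cn^{-6}$. The quantities $\|\Psi\|$, $\|\nabla W\|_\infty$ and $v^\top\nabla W$ therefore change by $o(1)$. By Eq. (7), so does $v^\top\nabla M=n\,\mathbb E[\psi_\kappa(r)x^\top v]$. □

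Let $\mathcal E$ be the event on which the conclusions of Lemmas 1–3 hold. Then $\mathbb P(\mathcal E)\ge1-C/n$.

### 3.4 Estimation error

The error of a sufficiently sparse maximiser is governed by the shrinkage due to the penalty.

**Lemma 4** *On $\mathcal E$, let $\hat\alpha$ maximise $F$ for an admissible weight and any $b>0$. Put $\rho=((\|\hat\alpha\|_0+s)L/n)^{1/3}$ and $b'=\min\{b,1\}$.*

*(a) We have $\min\{1,\|\hat\alpha-\alpha^*\|\}\le C(b+\rho)$.*

*(b) If $b'\ge C\rho$, then $\|\hat\alpha-\alpha^*\|\ge cb'$.*

**Proof** For (a) we may assume $\rho\le1$. Let $D=\min\{1,\|\hat\alpha-\alpha^*\|\}$. Then $\|\alpha^*\|_1-\|\hat\alpha\|_1\le CD$, and Eq. (4) gives $M(\alpha^*)-M(\hat\alpha)\ge cnD^2$. From $F(\hat\alpha)\ge F(\alpha^*)$ and Lemma 1(b) we get

$$D^2\le C\big(\sqrt{D\rho^3}+\rho^3+bD\big),$$

which implies (a).

For (b), let $\eta=c_1b'$ with $c_1\le|\alpha_1^*|/2$, and suppose that $\|\hat\alpha-\alpha^*\|\le\eta$. Obtain $\alpha'$ by moving the first entry of $\hat\alpha$ a distance $\eta$ towards zero. This lowers the L1 norm by $\eta$, and $\|\alpha'-\alpha^*\|\le2\eta$. By Eq. (4) and Lemma 1(b),

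$$\big(F(\alpha')-F(\hat\alpha)\big)/n\ge b'\eta-C\eta^2-C\big(\sqrt{\eta\rho^3}+\rho^3\big).$$

This is positive if $c_1$ is small enough and $b'/\rho$ is large enough, which contradicts the optimality of $\hat\alpha$. □

## 4 Model size

We now bound the number of non-zero coefficients, first from below and then from above.

### 4.1 Lower bound

If the weight drops sharply at the edge of the corridor, a sparse model can be improved by capturing the items just outside it.

**Lemma 5** *For each $J\in(0,1]$ there are constants $0<c_J\le\min\{1,\varepsilon/2\}$ and $C_J\ge1$ such that the following holds on $\mathcal E$. Let $w$ be admissible, and let $\alpha$ be $q$-sparse with $\|\alpha-\alpha^*\|\le1$. If*

$$C_JqL\le\mu\le c_J\min\{n,\ d/L,\ b^{-2}\}\qquad\text{and}\qquad w(\varepsilon-\mu/n)-w(\varepsilon+\mu/n)\ge J,$$

*then $\max F\ge F(\alpha)+cJ\mu$.*

**Proof** Let $h=\mu/n\le\varepsilon/2$, $r_i=r_i(\alpha)$, and $I=\{i:\varepsilon+h\le|r_i|\le\varepsilon+2h\}$. For large $C_J$, Lemma 1(a) gives $c\mu\le|I|\le C\mu$. Put $u_i=3h\,\mathrm{sign}(r_i)$ for $i\in I$ and $u_i=0$ otherwise. For $i\in I$ we have $|r_i-u_i|=|r_i|-3h\le\varepsilon-h$, so

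$$\sum_i w(r_i-u_i)\ge W(\alpha)+J|I|.$$

The hypotheses imply $d\ge L^2$, and $\|u\|\le Ch\sqrt\mu$. Lemma 2(c) therefore provides a $\delta$ with

$$\|\delta\|_1\le Ch\sqrt\mu,\qquad e:=\|X\delta-u\|_\infty\le Ch\sqrt{\mu L/d}.$$

The residuals of $\alpha+\delta$ differ from $r_i-u_i$ by at most $e$. Fix a level set $U_t$. If $r_i-u_i\in U_t$ but $r_i(\alpha+\delta)\notin U_t$, then $|r_i-u_i|$ is within $e$ of the radius of $U_t$. As $|r_i-u_i|$ is either $|r_i|$ or $|r_i|-3h$, the number $|r_i|$ lies in one of two intervals of length $2e$. By Lemma 1(a) there are at most $C(ne+qL)$ such items.

Integrating over $t$ and subtracting the extra penalty, which is at most $nb\|\delta\|_1$, yields

$$F(\alpha+\delta)-F(\alpha)\ge\mu\Big(cJ-C\sqrt{\mu L/d}-CqL/\mu-Cb\sqrt\mu\Big).$$

For small $c_J$ and large $C_J$, the three subtracted terms total at most $cJ/2$. □

If the edge is smoother, the gradient already rules out sparse models.

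**Lemma 6** *On $\mathcal E$, let $\max\{1,Cnb^2\}\le\kappa<\infty$. If $\alpha$ is $q$-sparse, $\|\alpha-\alpha^*\|\le1$, and $\|\nabla W(\alpha)\|_\infty\le nb$, then*

$$q\ge c\min\{d,\ n/\kappa\}/L.$$

**Proof** Suppose that $qL<c\min\{d,n/\kappa\}$ for a small $c$. Then $\kappa,q\le n$. By Lemma 1(a), a constant multiple of $n/\kappa$ or more of the numbers $|r_i|$ lie in $[\varepsilon,\varepsilon(1+1/\kappa)]$. Eq. (5) then gives $\|\Psi(\alpha)\|^2\ge c'n\kappa$ for a constant $c'>0$. By Lemma 3(b), $nb\ge\sqrt{c'n\kappa}/2-1\ge\sqrt{c'n\kappa}/4$. This contradicts $\kappa\ge Cnb^2$ when $C>16/c'$. □

The gradient condition holds at every stationary point of Eq. (2). Hence Lemma 6 also applies to local optima within distance one of $\alpha^*$.

**Theorem 1** *On $\mathcal E$, let $0<b\le c$ and $\max\{1,Cnb^2\}\le\kappa\le\infty$. Then every solution satisfies*

$$\|\hat\alpha\|_0\ge\frac cL\min\Big\{n,\ \frac dL,\ \frac1{b^2}\Big\}.$$

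**Proof** Take $J=1/2$ and $\mu=c_J\min\{n,d/L,b^{-2}\}$. Suppose that $k=\|\hat\alpha\|_0<c_1\mu/L$ for a small constant $c_1$. By Lemma 4(a), $\|\hat\alpha-\alpha^*\|$ is less than both $1$ and $|\alpha_1^*|$. In particular $k\ge1$.

If $\kappa\ge\varepsilon n/\mu$, then

$$w_\kappa(\varepsilon-\mu/n)-w_\kappa(\varepsilon+\mu/n)\ge\sigma(1)(1-1/n)-\sigma(-2)\ge1/2.$$

Lemma 5 with $q=k$ shows that $\hat\alpha$ is not a solution.

If $\kappa<\varepsilon n/\mu$, then Lemma 6 gives $k\ge c\min\{d,\mu/\varepsilon\}/L$. Since $d\ge\mu$, this is a contradiction when $c_1$ is small enough. □

### 4.2 Upper bound

The matching upper bound has three steps. A solution with many non-zero coefficients must have many items at the edge of its corridor. Most of its coefficients must also be tiny. Deleting these leaves a much sparser model with more items near the edge than Lemma 1 allows.

**Theorem 2** *On $\mathcal E$, let $0<b\le1$ and $1\le\kappa\le\infty$. Then every solution satisfies*

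$$\|\hat\alpha\|_0\le\min\Big\{n,\ d,\ C\Big(\frac{L^9}{b^2}+\frac{nL^2}{\kappa}\Big)\Big\}.$$

**Proof** Let $k=\|\hat\alpha\|_0$, $r_i=r_i(\hat\alpha)$, and $I=\{i:\big||r_i|-\varepsilon\big|\le h_0\}$, with $h_0$ from Eq. (6). We claim that there is a $\nu\in\mathbb R^n$ with

$$X^\top\nu\in nb\,\partial\|\hat\alpha\|_1,\qquad|\nu_i|\le C/n\ \text{ for }i\notin I, \tag{9}$$

where $\partial$ denotes the subdifferential. For finite $\kappa$, take $\nu=\Psi(\hat\alpha)$ and use Eq. (6).

For $\kappa=\infty$, let $S=\{i:|r_i|\le\varepsilon\}$. On the polyhedron $\{\alpha:|r_i(\alpha)|\le\varepsilon\text{ for all }i\in S\}$, the concave function

$$\sum_{i\in S}\big(1-r_i(\alpha)^2/(n\varepsilon^2)\big)-nb\|\alpha\|_1$$

is at most $F$, with equality at $\hat\alpha$. It is therefore maximised there at $\hat\alpha$. The Karush–Kuhn–Tucker conditions give Eq. (9), with $\nu_i$ equal to $2r_i\mathbf 1\{i\in S\}/(n\varepsilon^2)$ plus a multiplier that vanishes unless $|r_i|=\varepsilon$.

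Eq. (9) and Lemma 2(b) give $k\le n$, and trivially $k\le d$. For the remaining bound we may assume

$$k\ge C_1L^9/b^2, \tag{10}$$

where the constant $C_1\ge1$ is chosen at the end. Since $k\le n$, this implies $nb\ge\sqrt n$.

*Step 1: many items lie at the edge.* Let $\tilde\nu$ agree with $\nu/(nb)$ on $I$ and vanish elsewhere. By Lemma 2(a), the items outside $I$ contribute at most $C\sqrt L\le nb/L$ to each $|X_j^\top\nu|$. Thus

$$|X_j^\top\tilde\nu|\le1+1/L\ \text{ for all }j,\qquad|X_j^\top\tilde\nu|\ge1-1/L\ \text{ if }\hat\alpha_j\ne0.$$

In particular $\tilde\nu\ne0$. Put $z=1/\|\tilde\nu\|$ and $p(t)=\mathbb P(|Z|\ge zt)$. Two applications of Lemma 1(c) give

$$d\,p(1+2/L)\le C|I|L,\qquad k\le2d\,p(1-1/L)+C|I|L.$$

If $z$ exceeds a sufficiently large constant times $\sqrt L$, then $d\,p(1-1/L)\le1$. Otherwise we use that the Gaussian hazard rate at $t\ge0$ is at most $t+1$, which gives

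$$p(1-1/L)/p(1+2/L)\le\exp\big((3z/L)(2z+1)\big)\le C.$$

In both cases

$$|I|\ge ck/L. \tag{11}$$

*Step 2: most coefficients are tiny.* Let $q=\lfloor c_1k/L^3\rfloor$, where the small constant $c_1$ is also chosen at the end. Sort the irrelevant coordinates of $\hat\alpha$ by decreasing magnitude. For $j\ge0$, let $\delta_j$ be the restriction of $\hat\alpha$ to the irrelevant coordinates that come after the first $jq$. Every entry of $\delta_{j+1}$ has magnitude at most $\|\delta_j\|_1/q$, so

$$\|\delta_{j+1}\|\le\|\delta_j\|_1/\sqrt q.$$

Deleting $\delta_j$ does not increase the distance to $\alpha^*$, and hence $M(\hat\alpha)\le M(\hat\alpha-\delta_j)$. Put $z_j=n\min\{1,\|\delta_j\|\}/(kL)$. By optimality and Lemma 1(b),

$$nb\|\delta_j\|_1\le W(\hat\alpha)-W(\hat\alpha-\delta_j)\le CkL(\sqrt{z_j}+1).$$

Combining the last two displays with Eq. (10), we obtain

$$z_{j+1}\le\frac{n\|\delta_{j+1}\|}{kL}\le\gamma\max\{1,z_j\},\qquad\gamma:=\frac{C}{b\sqrt q}\le\frac{C}{\sqrt{c_1C_1}\,L^3}.$$

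Since $z_0\le n$ and $\gamma\le1/e$, we have $z_{\lceil L\rceil}\le1$. The vector $\delta=\delta_{\lceil L\rceil+1}$ therefore satisfies

$$n\|\delta\|\le\gamma kL,\qquad\|\hat\alpha-\delta\|_0\le s+2c_1k/L^2. \tag{12}$$

*Step 3: counting at the sparser model.* By Eq. (11) we can choose $I'\subseteq I$ with $ck/L\le|I'|\le k$. Lemma 2(a) gives $\sum_{i\in I'}(x_i^\top\delta)^2\le CkL\|\delta\|^2$. Hence at least half of the items in $I'$ satisfy $|x_i^\top\delta|\le CL\|\delta\|$. For these items, $|r_i(\hat\alpha-\delta)|$ is within $h_0+CL\|\delta\|$ of $\varepsilon$. Applying Lemma 1(a) to $\hat\alpha-\delta$ and using Eq. (12), we get

$$\frac kL\le C\Big(nh_0+\gamma kL^2+sL+\frac{c_1k}L\Big)\le Cnh_0+CsL+C\Big(\frac1{\sqrt{c_1C_1}}+c_1\Big)\frac kL.$$

Here $C$ does not depend on $c_1$ or $C_1$. Choose $c_1$ small, and then $C_1$ large, so that the last two terms total at most $k/(2L)$. It follows that $k\le CnLh_0\le C(nL^2/\kappa+L^2)$. Since $L^2\le L^9/b^2$, the theorem follows. □

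For $\kappa=\infty$, Theorems 1 and 2 agree up to a power of $\log n$.

## 5 Parameter choices

In this section we examine what can be gained by changing the regularisation, the final steepness, and the weight of the residuals.

### 5.1 Regularisation

By Theorem 1, a solution to Problem 1 can be sparse only if the penalty is strong. A strong penalty in turn biases the relevant coefficients.

**Theorem 3** *On $\mathcal E$, the following hold for Problem 1.*

*(a) For every $\lambda>0$, every solution with $k=\|\hat\alpha\|_0\le\min\{n^{1/3},cd/L^2\}$ satisfies*

$$\|\hat\alpha-\alpha^*\|\ge\frac c{\sqrt{(k+1)L}}.$$

*(b) For every $k$ with $CL^9\le k\le n^{1/3}$, there is a $\lambda$ for which every solution satisfies $\|\hat\alpha\|_0\le k$ and $\|\hat\alpha-\alpha^*\|\le CL^{9/2}/\sqrt k$.*

**Proof** For a solution with at most $n^{1/3}$ non-zero coefficients, the quantity $\rho$ of Lemma 4 is at most $Cn^{-2/9}L^{1/3}$.

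In (a), suppose first that $b$ is small enough for Theorem 1. The restriction on $k$ excludes the first two terms of its minimum, so $k\ge c/(b^2L)$. Otherwise $b$ is bounded below by a constant. In both cases

$$\min\{b,1\}\ge c/\sqrt{(k+1)L}\ge cn^{-1/6}L^{-1/2}.$$

For large $n$ this exceeds any constant multiple of $\rho$, and Lemma 4(b) proves (a).

For (b), take $b=(C_0L^9/k)^{1/2}$, where $C_0\ge1$ is the constant of Theorem 2. The lower bound on $k$ makes $b$ as small as needed. Theorem 2 gives $\|\hat\alpha\|_0\le k$. Since $b\ge n^{-1/6}\ge\rho$, Lemma 4(a) gives $\|\hat\alpha-\alpha^*\|\le Cb$. □

For example, if $d\ge CL^2$, a solution with exactly the right variables has an error of at least $c/\sqrt{\log n}$. For Gaussian noise, ordinary LASSO selects these variables with an error of order $\sqrt{\log n/n}$ (Wainwright 2009).

### 5.2 Stopping parameter

Stopping the graduated optimisation early avoids this trade-off.

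**Theorem 4** *On $\mathcal E$, let $0<b\le c$ and $1\le\kappa\le nb^2/L^6$. Then every solution has the same support as $\alpha^*$ and satisfies $\|\hat\alpha-\alpha^*\|\le Cb$.*

**Proof** From $F(\hat\alpha)\ge F(0)\ge0$ we get $\|\hat\alpha\|_1\le1/b\le\sqrt n$. Moreover $\kappa\le n$, and $k=\|\hat\alpha\|_0\le n$ by Theorem 2. Hence Lemma 3 applies to $\hat\alpha$.

Suppose that $\hat\alpha$ uses $k'\ge1$ irrelevant variables, so that $k\le(s+1)k'$. Let $v$ equal $\mathrm{sign}(\hat\alpha_j)$ on these variables and zero elsewhere. Stationarity gives $v^\top\nabla W(\hat\alpha)=nbk'$. On the other hand,

$$\nabla M(\hat\alpha)=2n\,m'(\|\hat\alpha-\alpha^*\|^2)\,(\hat\alpha-\alpha^*), \tag{13}$$

so $v^\top\nabla M(\hat\alpha)\le0$. Lemma 3(a) now yields $nbk'\le C\sqrt{k'}(\sqrt{n\kappa k'L}+\kappa k'L)$. Dividing by $k'$ and bounding $k'\le k$ with Theorem 2, we obtain

$$nb\le C\sqrt{n\kappa L}+C\kappa L\sqrt k\le CL^2\sqrt{n\kappa}+C\kappa L^{11/2}/b\le Cnb/\sqrt L.$$

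This is false for large $n$, so $\hat\alpha$ uses no irrelevant variable.

Lemma 4(a) then shows that $\|\hat\alpha-\alpha^*\|$ is less than both $1$ and $\min_{j\le s}|\alpha_j^*|$. Thus every relevant variable is used. For $j\le s$, stationarity and Lemma 3(a) give

$$|\partial_jM(\hat\alpha)|\le nb+C(\sqrt{n\kappa L}+\kappa L)\le2nb.$$

By Eqs. (4) and (13), $|\hat\alpha_j-\alpha_j^*|\le Cb$. □

We can now describe the model size along the graduated optimisation.

**Corollary 1** *With probability at least $1-C/n$, the following hold simultaneously for all $0<b\le c$, all $\kappa\in[1,\infty]$, and all solutions. With $K=\min\{n,d,b^{-2}\}$,*

$$\begin{aligned}
\|\hat\alpha\|_0&=s&&\text{if }\kappa\le nb^2/L^6,\\
\|\hat\alpha\|_0&\ge cK/L^2&&\text{if }\kappa\ge Cnb^2,\\
\|\hat\alpha\|_0&\le CL^9K&&\text{for every }\kappa.
\end{aligned}$$

**Proof** The first two statements follow from Theorems 4 and 1. For $\kappa\le nb^2/L^6$, the third follows from the first. For larger $\kappa$ it follows from Theorem 2, because then $nL^2/\kappa\le L^8/b^2$. □

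Björklund et al. (2022, Sect. 6.5) stop at $\kappa=20$ because steeper sigmoids take more time without improving the loss in their experiments. Our results give a statistical reason for stopping. With $\kappa=20$ and $b=(20L^6/n)^{1/2}$, Theorem 4 gives exact variable selection and an error of order at most $L^3/\sqrt n$. By Theorem 3, no choice of $\lambda$ in Problem 1 achieves both when $d\ge CL^2$.

### 5.3 Weight of the residuals

Björklund et al. (2022, Sect. 8) also propose shifting the emphasis of the loss from the subset size to the residuals. A direct way to do this is to replace $r_i^2/n$ in Eq. (1) by $\theta r_i^2$.

**Observation 1** *Fix $0\le\theta<1$. The bounds of Theorem 1 (for $\kappa=\infty$) and Theorem 3(a) hold for the modified loss, with constants that also depend on $\theta$.*

**Proof** The weight $\mathbf 1\{|r|\le\varepsilon\}(1-\theta r^2/\varepsilon^2)$ is admissible and drops by $1-\theta$ at $\varepsilon$. For $\kappa=\infty$, the two proofs use only Lemmas 4 and 5. Repeat them with $J=1-\theta$. □

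## 6 Conclusions

For Gaussian predictors and a fixed sparse signal, the size of an optimal SLISE model is set by the penalty. Up to logarithmic factors it is $\min\{n,d,(n\varepsilon^2/\lambda)^2\}$ whenever $\lambda/(n\varepsilon^2)$ is below a small constant (Sect. 4). In the range of Theorem 3, this limits a solution with $k$ variables to an accuracy of about $k^{-1/2}$. The smoothed loss escapes this limit as long as $\beta\varepsilon^2$ stays below $nb^2$ by a polylogarithmic factor (Sect. 5.2). The stopping parameter should therefore be chosen together with $\lambda$.

The lower bounds concern exact zeros. When the error bound in Lemma 4(a) is small, the superfluous coefficients are small too, and thresholding recovers the relevant variables. The thresholded model is, however, no longer a solution once the bound of Theorem 1 exceeds $s$.

We have not optimised the constants or the logarithmic factors, so our results describe scaling and do not give numerical thresholds for a particular dataset. Apart from Lemmas 5 and 6, our statements on sparsity concern global optima. Future work could determine the behaviour inside the transition window, extend the upper bound to the local optima found in practice, and treat correlated predictors.

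## References

- Bellec PC (2018) The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230
- Belloni A, Chernozhukov V (2011) ℓ1-penalized quantile regression in high-dimensional sparse models. *Ann Stat* 39(1):82–130
- Björklund A, Henelius A, Oikarinen E, Kallonen K, Puolamäki K (2022) Robust regression via error tolerance. *Data Min Knowl Discov* 36:781–810
- Boucheron S, Bousquet O, Lugosi G (2005) Theory of classification: a survey of some recent advances. *ESAIM Probab Stat* 9:323–375
- Candès EJ, Romberg JK, Tao T (2006) Stable signal recovery from incomplete and inaccurate measurements. *Commun Pure Appl Math* 59(8):1207–1223
- Cattaneo MD, Cox GF, Jansson M, Nagasawa K (2025) Continuity of the distribution function of the argmax of a Gaussian process. arXiv:2501.13265
- Chin TJ, Cai Z, Neumann F (2018) Robust fitting in computer vision: easy or hard? arXiv:1802.06464
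- Feng H, Ning Y, Zhao J (2019) Nonregular and minimax estimation of individualized thresholds in high dimension with binary responses. arXiv:1905.10888
- Kim J, Pollard D (1990) Cube root asymptotics. *Ann Stat* 18(1):191–219
- Knight K, Fu W (2000) Asymptotics for Lasso-type estimators. *Ann Stat* 28(5):1356–1378
- Lee MJ (1989) Mode regression. *J Econom* 42(3):337–349
- Loh PL (2017) Statistical consistency and asymptotic normality for high-dimensional robust M-estimators. *Ann Stat* 45(2):866–896
- Raskutti G, Wainwright MJ, Yu B (2010) Restricted eigenvalue properties for correlated Gaussian designs. *J Mach Learn Res* 11:2241–2259
- Tibshirani RJ (2013) The lasso problem and uniqueness. *Electron J Stat* 7:1456–1490
- Wainwright MJ (2009) Sharp thresholds for high-dimensional and noisy sparsity recovery using ℓ1-constrained quadratic programming (Lasso). *IEEE Trans Inf Theory* 55(5):2183–2202
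- Wojtaszczyk P (2010) Stability and instance optimality for Gaussian measurements in compressed sensing. *Found Comput Math* 10:1–13
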